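\documentclass[letterpaper, 10pt, conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\norm}[1]{\left\lVert{#1}\right\rVert}
\newtheorem{thm}{Theorem}
\newtheorem{defn}[thm]{Definition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\title{\LARGE \bf The Worst-Case Rate Loss of $N$ Norm-Based Lyapunov Functions\\
for Rational Stability with $\eta<1$ Is of Order $N^{-2}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\pagestyle{plain}

\begin{abstract}
Rational stability bounds the solutions of an ordinary differential equation in terms of a power $p$, a rate $k$, a gain $M$, and an exponent $\eta$ on the initial norm. Jagt and Peet showed that, for $\eta=1$, one Lyapunov function recovers the rate to arbitrary accuracy. This paper determines how much of that result survives for $\eta\in(0,1)$, with the bound prescribed on a ball. We consider all conditions that constrain the norm of the state and $N$ continuous time-independent functions, locally in time along solutions, and that are valid on every forward invariant set. At fixed gain, and in the worst case over locally Lipschitz systems of all dimensions, one function certifies no positive rate, and the best condition on $N\geq2$ functions loses a fraction $\Theta(N^{-2})$ of the rate. The lower bounds hold for polynomial vector fields in dimension $N+3$, even if the condition is tailored to the system. More generally, within a class of analytic decay bounds that allow overshoot, a fixed number of functions is exact in all dimensions if and only if the bound is generated by a scalar flow.
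\end{abstract}

\section{Introduction}

A guarantee on the transient behavior of a nonlinear ordinary differential equation (ODE) is usually stated as a bound on the norm of the solution at each time. Such a bound is usually proved with a Lyapunov function. It is therefore useful to know whether every true bound has a proof of this kind, with the same constants, and how much must be given up if it does not.

For systems that may converge more slowly than any exponential, a standard bound is that of \emph{rational stability}~\cite{bacciotti}. It requires $\norm{x(t)}\leq\beta_k(\norm{x(0)},t)$ for initial states in a ball, where
\begin{equation}\label{eq:rational}
\beta_k(a,t):=\left(\frac{M a^{p\eta}}{1+kta^p}\right)^{1/p},\qquad \eta\in(0,1].
\end{equation}
The classical converse theorems~\cite{bacciotti,jammazi} characterize the existence of \emph{some} parameters for which this holds. The recent converse theorem in~\cite{narter} likewise leaves the rate and gain free.

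Jagt and Peet~\cite{jagt} asked whether a Lyapunov function can certify \emph{prescribed} values of $M$, $k$, $p$, and $\eta$. They then fixed $\eta=1$, and proved that the bound implies, for every $\bar k<k$, the existence of a continuous $V$ with
\begin{equation}\label{eq:JP}
M^{-1}\norm{x}^p\leq V(x)\leq\norm{x}^p,\qquad \dot V(x)\leq-\bar kV(x)^2.
\end{equation}
These inequalities in turn certify the rate $\bar k$. The construction goes back to Gr\"une~\cite{grune} and applies whenever the bound is generated by a scalar differential equation~\cite{jagt2}. Every $\mathcal{KL}$ bound is dominated by one of this type~\cite[Prop.~7]{sontag}, but that step does not preserve performance.

Two questions remain. First, does an exact characterization exist for $\eta<1$, perhaps with a different dissipation inequality or with several coupled Lyapunov functions? Second, if it does not, what is the smallest possible loss?

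We answer both for all \emph{norm-based} conditions. These are arbitrary constraints on how $\norm{x}$ and $N$ continuous functions evolve along solutions, locally in time. Fix the ball and the parameters in~\eqref{eq:rational}, with $\eta<1$. Let $k_N$ be the supremal rate that $N$ functions can certify, at the same gain, for every system in every dimension that obeys $\beta_k$. We prove that
\begin{equation}\label{eq:main}
k_1=0,\qquad \frac{c}{N^2}\leq1-\frac{k_N}{k}\leq\frac{15}{(N-1)^2}\quad(N\geq2),
\end{equation}
where $c>0$ does not depend on $N$. For $\eta=1$, by contrast, \eqref{eq:JP} gives $k_1=k$. The same method shows that the scalar-flow hypothesis of~\cite{grune,jagt2} cannot be removed. For every other bound in the analytic class of Defn.~\ref{def:bound}, exactness in dimension $n\geq4$ needs at least $n-2$ functions.

The negative converse results known to us are of a different kind. They exclude a class of functions, such as polynomials~\cite{ahmadi,liu,zhao} or templates of bounded complexity~\cite{jungers}, or they exclude an algorithm~\cite{korda}. Here, the functions need only be continuous, and the condition need not be computable.

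The lower bounds rest on splicing two solutions at states that a certificate cannot tell apart. This is the crossing-sequence argument from automata theory~\cite{hennie}. We find such states with the Borsuk--Ulam theorem, as is done for nonlinear widths~\cite{devore}, and we time the solutions with the dual potentials of optimal transport~\cite{villani}.

\section{Problem Formulation and Methodology}

\subsection{Notation}

We write $\R_+:=[0,\infty)$ and use the Euclidean norm. Vector fields $f:\R^n\to\R^n$ are locally Lipschitz with $f(0)=0$, and $\phi_f(x,t)$ is the solution from $x$. Nonzero solutions never reach the origin, so we remove it. A radius $\delta>0$ is fixed throughout, and $B:=\{x\mid0<\norm{x}\leq\delta\}$. A set $G\subseteq\R^n\setminus\{0\}$ is forward invariant if solutions from $G$ exist and stay in $G$ for all $t\geq0$. By $\dot V$ we mean the upper right Dini derivative of $V$ along solutions. The length of an interval $I$ is $|I|$.

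\subsection{Problem Formulation: Certifying a Prescribed Bound}

We first specify the bounds under consideration.

\begin{defn}\label{def:bound}
A positive real-analytic function $\beta$ on $(0,\delta]\times\R_+$ is a \textbf{decay bound} if there exist $\bar t,\lambda_0>0$ such that:
\begin{enumerate}
\item[(a)] $\partial_t\beta<0$, $\lim_{t\to\infty}\beta(a,t)=0$, and $\lim_{a\to0}\beta(a,0)=0$;
\item[(b)] $\partial_a\beta(a,t)>0$ for $t\leq\bar t$;
\item[(c)] $\beta(a,t)\geq ae^{-\lambda_0t}$, and $\beta(a,0)>a$ for $a<\delta$.
\end{enumerate}
A vector field $f$ \textbf{obeys} $\beta$ if $\norm{\phi_f(x,t)}\leq\beta(\norm{x},t)$ for all $x\in B$ and $t\geq0$. Its reachable set is $G_f:=\phi_f(B,\R_+)$.
\end{defn}

Some exponential lower bound as in (c) is needed for any locally Lipschitz field to obey $\beta$. The second part of (c) says that overshoot is allowed.

The \emph{settling time} $T(a,b)$ is defined by $\beta(a,T(a,b))=b$ for $0<a\leq\delta$ and $0<b\leq\beta(a,0)$. It is analytic by the implicit function theorem. We say that $\beta$ is of \emph{flow type} if $\beta(a,t)=\Phi_t(\beta(a,0))$ for a scalar semiflow $\Phi$. Let $\Psi(b):=T(\delta,b)$, which maps $(0,\beta(\delta,0)]$ decreasingly onto $\R_+$. Then $\beta$ is of flow type exactly when
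\begin{equation}\label{eq:separable}
T(a,b)=\Psi(b)-\Psi(\beta(a,0)),
\end{equation}
in which case $\Phi_t=\Psi^{-1}(\Psi+t)$. Since $T(a,\beta(a,0))=0$, \eqref{eq:separable} is equivalent to $\partial_a\partial_bT\equiv0$.

For the rational bound we assume $p,k>0$, $\eta\in(0,1)$, and $M\geq\delta^{p(1-\eta)}$. The last inequality is necessary for the bound to hold at $t=0$. Then $\beta_k$ is a decay bound, with $\lambda_0=k\delta^p/p$ and $\bar t=\eta/(2(1-\eta)k\delta^p)$. Its settling time satisfies
\begin{equation*}
kT(a,b)=Ma^{p(\eta-1)}b^{-p}-a^{-p},
\end{equation*}
so $\beta_k$ is not of flow type.

Next, we specify what counts as a Lyapunov proof. Recall that two curves have the same right germ at $0$ if they agree on some interval $[0,\epsilon)$.

\begin{defn}\label{def:condition}
A \textbf{norm-based condition} on $N$ functions is any set $\cS$ of right germs at $0$ of continuous curves in $(0,\infty)\times\R^N$. A continuous $V:G\to\R^N$ on a forward invariant set $G$ \textbf{satisfies} $\cS$ if, for every $x\in G$, the germ of
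\begin{equation*}
t\mapsto\bigl(\norm{\phi_f(x,t)},\,V(\phi_f(x,t))\bigr)
\end{equation*}
lies in $\cS$. We call $\cS$ \textbf{sufficient} for a function $\tilde\beta$ if, for all $n$, $f$, $G$, and $V$ such that $V$ satisfies $\cS$,
\begin{equation*}
\norm{\phi_f(x,t)}\leq\tilde\beta(\norm{x},t),\qquad\forall x\in G\cap B,~t\geq0.
\end{equation*}
Finally, \textbf{$N$ functions certify $\tilde\beta$ for $f$} if some continuous $V:G_f\to\R^N$ satisfies some $\cS$ that is sufficient for $\tilde\beta$.
\end{defn}

This definition covers~\eqref{eq:JP} and all three tiers of conditions in~\cite{jagt}. It also covers vector Lyapunov functions with arbitrary coupling. Continuous higher derivatives can be included by counting them among the $N$ functions. The condition $\cS$ may be chosen after $f$ is known.

The definition does impose restrictions. The functions are time-independent, and sufficiency is required on every forward invariant set, as in~\cite{jagt}. Moreover, $\cS$ sees the state only through $\norm{x}$ and $V$. Without a restriction of this last kind, the statement ``$x$ moves according to $f$'' would itself be a sufficient condition.

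We define $k_N$ as the supremum of the $\bar k>0$ such that $N$ functions certify $\beta_{\bar k}$ for every $f$ that obeys $\beta_k$, with $k_N:=0$ if there is no such $\bar k$. Section~\ref{sec:upper} constructs conditions that give the upper bound on the loss in~\eqref{eq:main}. Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:examples} gives examples.

\section{Lyapunov Conditions with Small Rate Loss}\label{sec:upper}

One Lyapunov function can certify any estimate on time in which the initial and final norms appear in separate terms. We recall this fact first, and then approximate the rational bound by $N$ such estimates.

\subsection{Conditions for Bounds of Flow Type}

The following lemma is the construction of~\cite{grune,jagt,jagt2}, written in units of time.

\begin{lem}\label{lem:one}
Let $f$ obey a decay bound. Let $A:(0,\delta]\to\R$ be bounded below, and let $\Psi$ be any continuous function on an interval containing $\{\norm{x}\mid x\in G_f\}$. Suppose that
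\begin{equation}\label{eq:sep_est}
t\leq\Psi(\norm{\phi_f(x,t)})-A(\norm{x}),\qquad\forall x\in B,~t\geq0.
\end{equation}
Then, for each $\theta\in(0,1)$, there is a continuous $W:G_f\to\R$ such that $W(x)\geq A(\norm{x})$ on $B$ and, on $G_f$,
\begin{equation}\label{eq:W}
W(x)\leq\Psi(\norm{x}),\qquad W(\phi_f(x,t))\geq W(x)+\theta t.
\end{equation}
\end{lem}

\begin{proof}
Set $W(x):=\inf_{t\geq0}\{\Psi(\norm{\phi_f(x,t)})-\theta t\}$. The lower bound on $B$ follows from~\eqref{eq:sep_est}. The inequalities~\eqref{eq:W} follow from taking $t=0$ and from the semigroup property.

Each $x\in G_f$ lies on a solution from $B$. By~\eqref{eq:sep_est}, the expression in the infimum is therefore at least $(1-\theta)t+\inf A$. Its value at $t=0$ is locally bounded in $x$. Near any point of $G_f$, the infimum can thus be taken over one compact interval, so $W$ is finite and continuous.
\end{proof}

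By the comparison principle~\cite[Lem.~3.4]{khalil}, the second inequality in~\eqref{eq:W} is equivalent to $\dot V\leq-\theta$ for $V=-W$. The conclusions of Lem.~\ref{lem:one} therefore form a norm-based condition. On any forward invariant set, this condition implies~\eqref{eq:sep_est} with $\theta t$ on the left. Applying this to~\eqref{eq:separable}, with $A(a)=\Psi(\beta(a,0))$, recovers the known positive result.

\begin{cor}\label{cor:flow}
If $\beta$ is a decay bound of flow type and $\theta\in(0,1)$, then one function certifies $\beta(a,\theta t)$ for every $f$ that obeys $\beta$.
\end{cor}

\subsection{Conditions for Rational Stability with $\eta<1$}

Fix $N\geq2$ and let $Y:=(1-\eta)^{-1/\eta}$. For $j=1,\ldots,N-1$, define
\begin{gather*}
y_j:=1+(Y-1)\Bigl(\frac{j-1}{N-1}\Bigr)^2,\\
P_j:=\eta y_j^{\eta-1}M^{1/\eta},\qquad Q_j:=1-(1-\eta)y_j^\eta>0.
\end{gather*}
For $k'>0$, consider the following conditions on $V_0,\ldots,V_{N-1}$, where $j\geq1$ and $i\geq0$:
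\begin{equation}\label{eq:Ncond}
\begin{gathered}
V_0(x)\geq M^{-1}\delta^{p(1-\eta)}\norm{x}^p,\quad V_j(x)\geq P_j^{-1}\norm{x}^{p/\eta},\\
V_0(x)\leq\delta^p,\quad V_j(x)\leq Q_j^{-1}\norm{x}^p\quad\text{if }\norm{x}\leq\delta,\\
\dot V_i(x)\leq-k'V_i(x)^2.
\end{gathered}
\end{equation}

\begin{thm}\label{thm:upper}
Let $\eta\in(0,1)$ and $N\geq2$.
\begin{enumerate}
\item If $f$ obeys $\beta_k$ and $0<k'<k$, then~\eqref{eq:Ncond} has a continuous solution on $G_f$.
\item Conditions~\eqref{eq:Ncond} are sufficient for $\beta_{\bar k}$, where $\bar k:=k'/(1+2e^2(N-1)^{-2})$.
\end{enumerate}
In particular, $k_N\geq k/(1+15(N-1)^{-2})$.
\end{thm}

\begin{proof}
For $x\in B$ and $t\geq0$, write $a:=\norm{x}$, $b:=\norm{\phi_f(x,t)}$, and $y:=M^{1/\eta}a^pb^{-p/\eta}$. With $E(y):=y^\eta-1$, the inequality $b\leq\beta_k(a,t)$ reads $kta^p\leq E(y)$. The tangent to $E$ at $y_j$ is $E_j(y):=\eta y_j^{\eta-1}y-Q_j$.

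For Statement 1), concavity gives $E\leq E_j$, so that
\begin{equation}\label{eq:estj}
kt\leq a^{-p}E_j(y)=P_jb^{-p/\eta}-Q_ja^{-p}.
\end{equation}
Next, the backward solution from $x$ reaches the sphere of radius $\delta$. Otherwise it would stay in $B$ for all negative time, and we would have $a^p\leq\sup_{a'}\beta_k(a',s)^p\leq M(ks)^{-\eta}$ for all $s>0$. Applying the bound from that point of the sphere gives
\begin{equation}\label{eq:est0}
kt\leq M\delta^{p(\eta-1)}b^{-p}-\delta^{-p}.
\end{equation}
Divide each of these $N$ estimates by $k$ and apply Lem.~\ref{lem:one} with $\theta=k'/k$. The resulting functions $W_i$ are positive, and $V_i:=1/(kW_i)$ satisfy~\eqref{eq:Ncond}.

For Statement 2), the comparison principle gives $1/V_i(\phi_f(x,t))\geq1/V_i(x)+k't$. Hence~\eqref{eq:estj} and~\eqref{eq:est0} hold with $k'$ in place of $k$. Since $E_1(y)=\eta(y-1)$, we have $y\geq1$.

Suppose first that $y\geq Y$. Consider $u\mapsto Mb^{-p}u^{1-\eta}-u$ on $[\delta^{-p},a^{-p}]$. Its derivative is at least $(1-\eta)y^\eta-1\geq0$. The right side of~\eqref{eq:est0}, which is its value at $\delta^{-p}$, is thus at most its value $a^{-p}E(y)$ at $a^{-p}$. Hence $k'ta^p\leq E(y)$.

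Otherwise, write $y=1+(Y-1)s^2$ with $s\in[0,1)$, and let $y_j$ be the largest node not exceeding $y$. Then $y-y_j\leq2s(Y-1)/(N-1)$. Since $|E''|\leq\eta(1-\eta)$ on $[1,\infty)$,
\begin{equation*}
E_j(y)-E(y)\leq\frac{2\eta(1-\eta)(Y-1)^2s^2}{(N-1)^2}.
\end{equation*}
By concavity, $E(y)\geq s^2E(Y)=s^2\eta/(1-\eta)$. Moreover, $(1-\eta)Y=(1+\frac{\eta}{1-\eta})^{(1-\eta)/\eta}\leq e$. Therefore,
\begin{equation*}
k'ta^p\leq E_j(y)\leq\bigl(1+2e^2(N-1)^{-2}\bigr)E(y).
\end{equation*}
In both cases $b\leq\beta_{\bar k}(a,t)$. The last claim follows from $2e^2<15$.
\end{proof}

Thm.~\ref{thm:upper} uses $N$ uncoupled functions, each with the dissipation inequality in~\eqref{eq:JP}. The next section shows that no choice of inequalities or coupling improves the order of the loss.

\section{Lower Bounds on the Rate Loss}\label{sec:lower}

We now construct systems that obey a bound, but for which any certificate would also apply to a system that violates it. We begin with two tools.

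\subsection{Realizing and Splicing Solutions}

Let $n=m+2$. On the half-space $x_1>0$ we use the coordinates
\begin{equation*}
r:=\norm{x},\qquad\tau:=x_2/x_1,\qquad\xi:=(x_3,\ldots,x_n)/x_1\in\R^m.
\end{equation*}
All our examples have the form
\begin{equation}\label{eq:field}
f(x)=x_1\mathrm{e}_2+H(x)x,
\end{equation}
where $\mathrm{e}_2$ is the second basis vector and $H$ is a scalar polynomial. The half-space is invariant, and on it $\dot\xi=0$ and $\dot\tau=1$. At every $x\neq0$,
\begin{equation*}
\dot r=F(x)r,\qquad F(x):=x_1x_2/r^2+H(x).
\end{equation*}

Let $\Xi:=[-1,1]^m$, and let $I$ be a compact interval with $0<|I|<\bar t$. A \emph{profile} for $\beta$ is a continuous $\rho:\Xi\times I\to(0,\delta)$ such that
\begin{equation}\label{eq:profile}
\rho(\xi,t)<\beta(\rho(\xi,s),t-s)
\end{equation}
for all $\xi\in\Xi$ and all $s\leq t$ in $I$. Its tube of width $\gamma>0$ is
\begin{equation*}
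U_\gamma:=\{x_1>0,~(\xi,\tau)\in\Xi\times I,~|\log r-\log\rho(\xi,\tau)|\leq\gamma\}.
\end{equation*}
The first lemma says that the dynamics in a thin tube can be prescribed freely without violating the bound.

\begin{lem}\label{lem:realize}
Let $\rho$ be a profile for a decay bound $\beta$, and let $\gamma>0$ be sufficiently small. For every smooth $F_0(r,\xi,\tau)$ and every $\nu>0$, there are a polynomial $H$ and $\lambda>0$ such that~\eqref{eq:field} has the following properties:
\begin{enumerate}
\item $f$ obeys $\beta$, and $G_f=B$;
\item every solution in $B$ eventually satisfies $\dot r\leq-\lambda r$;
\item on $U_\gamma$, the function $F-F_0$ and its first partial derivatives in $(r,\xi,\tau)$ are at most $\nu$ in absolute value.
\end{enumerate}
\end{lem}

The proof is given in the Appendix. To use the lemma, extend $\log\rho$ to $\R^{m+1}$ by nearest-point projection and mollify it. This gives a smooth $\ell(\xi,\tau)$ with $|\ell-\log\rho|\leq\gamma/4$ on $\Xi\times I$. If $\rho=r_*$ on $\Xi\times J$ for an interval $J$, we can arrange that $\ell=\log r_*$ for $\tau$ in a given compact subinterval of the interior of $J$. Now suppose that
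\begin{equation}\label{eq:track}
|F-\partial_\tau\ell|\leq\gamma/(4|I|)\quad\text{on }U_\gamma.
\end{equation}
Along a solution in $U_\gamma$, the quantity $\log r-\ell$ then changes by at most $\gamma/4$. Consider a solution through a point of $U_\gamma$ at which $|\log r-\ell|\leq\gamma/4$. It satisfies $|\log r-\log\rho|\leq3\gamma/4$ as long as it is in the tube. Hence it stays in $U_\gamma$, in both time directions, while $\tau$ runs through $I$.

For the second tool, let $V:B\to\R^N$ be continuous. Two points of $B$ are \emph{matched} if they have the same values of $r$, $F$, and $V$. A \emph{spliced solution} is a right-continuous curve $x:\R_+\to B$ that solves the ODE except at finitely many times, at each of which it jumps from $x(t^-)$ to a matched point.

\begin{lem}\label{lem:splice}
Let $f$ be as in Lem.~\ref{lem:realize}, and let $V:B\to\R^N$ satisfy a condition $\cS$ that is sufficient for $\tilde\beta$. Then every spliced solution satisfies $\norm{x(t)}\leq\tilde\beta(\norm{x(0)},t)$ for all $t\geq0$.
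\end{lem}

\begin{proof}
We realize the spliced solution as a true solution of a planar system. The function $r(t):=\norm{x(t)}$ is $C^1$ and piecewise smooth. Since $\norm{f(x)}/\norm{x}$ and $Df$ are bounded on $B$, both $|\dot r|$ and $|\ddot r|$ are bounded by a multiple of $r$. There is also a $t^*>0$ after which $\dot r\leq-\lambda r$. Define
\begin{equation*}
z(t):=r(t)\bigl(\cos e^{-t},\,\sin e^{-t}\bigr).
\end{equation*}
This curve is injective, its inverse is continuous, $\dot z\neq0$, and $\norm{\dot z}+\norm{\ddot z}\leq Cr$ for some $C$.

We claim that $\norm{\dot z(t)-\dot z(s)}\leq C'\norm{z(t)-z(s)}$ for some $C'$ and all $s\leq t$. If $s\geq t^*$, then
\begin{equation*}
\norm{\dot z(t)-\dot z(s)}\leq C\!\int_s^t\!r\leq\frac C\lambda(r(s)-r(t))\leq\frac C\lambda\norm{z(t)-z(s)}.
\end{equation*}
If $t\leq t^*+1$, the claim holds because $\dot z$ is Lipschitz and an injective regular $C^1$ curve on a compact interval has a Lipschitz inverse. In the remaining case, $z(s)$ and $z(t)$ lie in the disjoint compact sets $z([0,t^*])$ and $z([t^*+1,\infty))\cup\{0\}$, and $\dot z$ is bounded.

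Thus $g(z(t)):=\dot z(t)$ is Lipschitz on $G:=z(\R_+)$. Extend each component to a Lipschitz function on $\R^2$~\cite{mcshane}. Then $g(0)=0$ by continuity, and $G$ is forward invariant for $g$.

The function $\tilde V(z(t)):=V(x(t))$ is continuous on $G$, because the jumps preserve $V$. The right germ generated by $(g,\tilde V)$ at $z(t)$ equals the one generated by $(f,V)$ at $x(t)$. Hence $\tilde V$ satisfies $\cS$, and sufficiency applied to $g$ at $z(0)$ gives the result.
\end{proof}

\subsection{A Lower Bound for $N$ Functions}

When $\partial_a\partial_bT\neq0$, different parts of the past of a solution constrain different parts of its future. We use this to build solutions with $N+1$ independent deadlines, which $N$ continuous functions cannot record.

\begin{thm}\label{thm:lower}
Let $\beta$ be a decay bound that is not of flow type. There is a $c\in(0,1)$ with the following property. For every $N\geq1$, there is a polynomial vector field on $\R^{N+3}$ that obeys $\beta$, and for which $N$ functions do not certify
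\begin{equation*}
\tilde\beta(a,t):=(1+\zeta)\,\beta\bigl(a,(1-\zeta)t\bigr),\qquad\zeta:=c/N^2.
\end{equation*}
\end{thm}

\begin{proof}
\emph{Step 1: Choice of times.} Consider the pairs $(a,b)$ with $0<a<b<\min\{\delta,\beta(a,0)\}$ and $T(a,b)<\bar t$. They form an open set. It is nonempty, as is seen by taking $a$ small and $b$ just below $\beta(a,0)$. By analyticity, it contains a point $(a_0,b_0)$ with $\partial_a\partial_bT\neq0$. At this point $\partial_aT>0$ and $\partial_bT<0$.

Let $t_0:=T(a_0,b_0)$, and choose $\sigma\in\{\pm1\}$ with $\sigma\partial_a\partial_bT(a_0,b_0)<0$. Define $\tilde T(u,v):=T(a_0+u,b_0+\sigma v)$ and
\begin{align*}
\tau^-(u)&:=-\int_0^u\partial_u\tilde T(w,w)\,dw,\\
\tau^+(v)&:=t_0+\int_0^v\partial_v\tilde T(w,w)\,dw,
\end{align*}
where $\partial_u$ and $\partial_v$ act on the first and second arguments.

Fix $r_*\in(a_0,b_0)$, so that $r_*<\beta(a_0,t_0)=b_0<\beta(r_*,t_0)$. By continuity, we can choose $\omega\in(0,t_0/4)$ with $t_0+2\omega<\bar t$, and then $h,c_0>0$, such that $0<a_0-h$, $a_0+h<r_*<b_0-h$, $b_0+h<\delta$, and
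\begin{equation}\label{eq:slack}
r_*<\beta(a_0-h,t_0+2\omega),\quad b_0+h<\beta(r_*,t_0+2\omega).
\end{equation}
We also require that, for $|u|,|v|\leq h$, the function $\tilde T$ is defined and
\begin{gather*}
\partial_u\tilde T\geq c_0,\qquad|\partial_v\tilde T|\geq c_0,\qquad\partial_u\partial_v\tilde T\leq-2c_0,\\
|\tau^-(u)|\leq\omega/2,\qquad|\tau^+(v)-t_0|\leq\omega/2.
\end{gather*}
None of these choices depends on $N$.

The function $\Delta(u,v):=\tilde T(u,v)+\tau^-(u)-\tau^+(v)$ vanishes for $u=v$, and $\partial_u\Delta=-\int_v^u\partial_u\partial_v\tilde T(u,w)\,dw$. Therefore,
\begin{equation}\label{eq:gap}
\Delta(u,u)=0,\qquad\Delta(u,v)\geq c_0(u-v)^2.
\end{equation}

\emph{Step 2: Independent deadlines.} Let $m:=N+1$ and $\varepsilon:=c_1/m^2$, where $c_1:=\min\{\omega/4,\,c_0h/2,\,c_0h^2\}$. Let $u_j:=-h+(2j-1)h/m$ for $j=1,\ldots,m$. For $\xi\in\Xi$, define
\begin{gather*}
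\psi_\xi(u):=\varepsilon\sum_{j=1}^m\xi_j\max\{0,\,1-m|u-u_j|/h\},\\
\tau^-_\xi:=\tau^-+\psi_\xi,\qquad\tau^+_\xi:=\tau^++\psi_\xi-\varepsilon.
\end{gather*}
Then $\psi_\xi(u_j)=\varepsilon\xi_j$ and $\psi_\xi(\pm h)=0$. The Lipschitz constant of $\psi_\xi$ is at most $\varepsilon m/h\leq c_0/2$. Hence $\tau^-_\xi$ is strictly decreasing in $u$, and $\tau^+_\xi$ is strictly decreasing in $\sigma v$. Their ranges do not depend on $\xi$, and they lie in $(-\omega,\omega)$ and $(t_0-\omega,t_0+\omega)$, respectively. By~\eqref{eq:gap},
\begin{align}\label{eq:strict}
&\tau^+_\xi(v)-\tau^-_\xi(u)-\tilde T(u,v)\notag\\
&\qquad\leq-c_0(u-v)^2+\frac{\varepsilon m}{h}|u-v|-\varepsilon\notag\\
&\qquad\leq\frac{\varepsilon^2m^2}{4c_0h^2}-\varepsilon<0.
\end{align}

\emph{Step 3: The profile.} Define $\rho(\xi,\cdot)$ by joining five pieces of graph, from left to right:
\begin{enumerate}
\item the curve $\{(\tau^-_\xi(u),a_0+u)\mid|u|\leq h\}$, which descends from height $a_0+h$ to $a_0-h$;
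\item a straight segment that rises to $(\omega,r_*)$;
\item the constant $r_*$ on $J:=[\omega,t_0-\omega]$;
\item a straight segment that rises to the start of piece 5);
\item the curve $\{(\tau^+_\xi(v),b_0+\sigma v)\mid|v|\leq h\}$, which descends from height $b_0+h$ to $b_0-h$.
\end{enumerate}
The time interval $I$ does not depend on $\xi$, its length is less than $t_0+2\omega$, and $\rho$ is continuous.

We check~\eqref{eq:profile}. If $t\leq t_0-\omega$, it follows from the first inequality in~\eqref{eq:slack}. If $s\geq\omega$, it follows from the second. Otherwise, $s$ belongs to piece 1) or 2), and $t$ belongs to piece 4) or 5). Moving $s$ back along piece 2), or $t$ forward along piece 4), only makes~\eqref{eq:profile} harder to satisfy. It therefore suffices to consider pieces 1) and 5), where~\eqref{eq:profile} is~\eqref{eq:strict}.

\emph{Step 4: The vector field.} Let $\tau_*:=t_0/2$, and let $\gamma\in(0,t_0/8)$ be small, as specified at the end of the proof. Choose $\ell$ equal to $\log r_*$ for $|\tau-\tau_*|\leq\gamma$. Apply Lem.~\ref{lem:realize} with
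\begin{equation*}
F_0:=\partial_\tau\ell+\mu(\tau-\tau_*),\qquad\mu:=\gamma/(8|I|^2),
\end{equation*}
and $\nu:=\frac\mu2\min\{1,\gamma,|I|\}$. Then~\eqref{eq:track} holds.

For $r=r_*$ and fixed $\xi\in\Xi$, the function $F$ is strictly increasing in $\tau$ on $[\tau_*-\gamma,\tau_*+\gamma]$ and changes sign there. Its unique zero defines a point $X(\xi)$ that depends continuously on $\xi$. The solution through $X(\xi)$ stays in $U_\gamma$ for all $\tau\in I$.

\emph{Step 5: Splicing.} Suppose that $V:B\to\R^N$ satisfies a condition that is sufficient for $\tilde\beta$. The Borsuk--Ulam theorem~\cite{matousek} states that a continuous map from the $N$-sphere to $\R^N$ takes the same value at some pair of antipodal points. Applied on the boundary of $\Xi$, it gives a $\xi$ with $\max_j|\xi_j|=1$ and $V(X(\xi))=V(X(-\xi))$. These two points are matched. Replacing $\xi$ by $-\xi$ if necessary, we may assume that $\xi_j=-1$ for some $j$.

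Start on the solution through $X(\xi)$ at $\tau=\tau^-_\xi(u_j)=\tau^-(u_j)-\varepsilon$. On reaching $X(\xi)$, jump to $X(-\xi)$, and continue until $\tau=\tau^+_{-\xi}(u_j)=\tau^+(u_j)$. Let $a:=a_0+u_j$ and $b:=b_0+\sigma u_j$. The initial and final norms $\hat a$ and $\hat b$ are within a factor $e^{\gamma}$ of $a$ and $b$. By~\eqref{eq:gap}, the elapsed time $\hat t$ is within $2\gamma$ of $T(a,b)+\varepsilon$. Lem.~\ref{lem:splice} gives
\begin{equation*}
\log\hat b\leq\zeta+\log\beta\bigl(\hat a,(1-\zeta)\hat t\bigr).
\end{equation*}
For small $\gamma$, all arguments of $\beta$ lie in a compact rectangle that is independent of $N$. On it, $\log\beta$ is Lipschitz and $\partial_t\log\beta\leq-c_2<0$. Since $\beta(a,T(a,b))=b$, we obtain
\begin{equation*}
c_2\varepsilon\leq C_2(\gamma+\zeta),
\end{equation*}
with $c_2$ and $C_2$ independent of $N$. Now $\varepsilon\geq c_1/(4N^2)$. Choosing $c<c_1c_2/(8C_2)$ and $\gamma<c_2\varepsilon/(2C_2)$ gives a contradiction.
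\end{proof}

For $\beta=\beta_k$ we have $\tilde\beta=(1+\zeta)\beta_{(1-\zeta)k}$, so $k_N\leq(1-c/N^2)k$. The obstruction thus persists when the gain is also relaxed by a relative amount of order $N^{-2}$.

\subsection{A Lower Bound for One Function}

For a single function, splicing can be repeated many times, and the loss becomes total. The idea is that a function which certifies the gain must record how close the solution has come to the origin. It then cannot also record how much time has passed.

\begin{thm}\label{thm:single}
Let $\eta\in(0,1)$. For every $\bar k>0$, there is a polynomial vector field on $\R^4$ that obeys $\beta_k$, and for which one function does not certify $\beta_{\bar k}$.
\end{thm}

\begin{proof}
\emph{Step 1: The vector field.} Let $m=2$, $L:=\bar t/2$, and $I:=[0,L]$. For a small $\alpha>0$, fixed at the end of the proof, define
\begin{gather*}
a(\xi_1):=\alpha e^{\xi_1},\qquad b(\xi_1):=\beta_k(a(\xi_1),2L),\\
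r_*:=\tfrac12M^{1/p}(\alpha/e)^\eta.
\end{gather*}
For small $\alpha$, we have $a(\xi_1)<r_*<b(\xi_1)<\delta$ on $[-1,1]$. Let $\rho(\xi,\cdot)$ be piecewise linear, with values $a(\xi_1),r_*,r_*,b(\xi_1)$ at times $0,L/3,2L/3,L$. This is a profile, since
\begin{equation*}
\rho(\xi,t)\leq b(\xi_1)<\beta_k(a(\xi_1),L)\leq\beta_k(\rho(\xi,s),t-s).
\end{equation*}
Define
\begin{equation*}
d:=\eta^{-1}(3+2kLe^p/p)\,\alpha^p,\qquad K:=\lfloor1/d\rfloor,
\end{equation*}
and take $\alpha$ small enough that $d\leq1/2$. Let $\gamma\leq\min\{\alpha^p,1\}$ be small enough for Lem.~\ref{lem:realize}. Choose $\ell$ equal to $\log r_*$ for $\tau\in[\tau_1,\tau_2]:=[2L/5,3L/5]$. Apply the lemma with
\begin{equation*}
F_0:=\partial_\tau\ell+\mu\xi_2,\qquad\mu:=\frac{\gamma}{8KL},\qquad\nu:=\frac{\mu}{4K}.
\end{equation*}
Then $|F-\partial_\tau\ell|\leq2\mu$ on $U_\gamma$, so~\eqref{eq:track} holds.

Consider any pair $(r,w)$ with
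\begin{equation}\label{eq:range}
|\log(r/r_*)|\leq\gamma/4,\qquad|w|\leq\mu/2.
\end{equation}
For $(\xi_1,\tau)\in[-1,1]\times[\tau_1,\tau_2]$, the function $F$ increases strictly in $\xi_2\in[-1,1]$, from at most $-3\mu/4$ to at least $3\mu/4$. There is thus a unique point $X_{r,w}(\xi_1,\tau)\in U_\gamma$ with these coordinates and with $F=w$. It depends continuously on $(\xi_1,\tau)$, and its solution stays in $U_\gamma$ for all $\tau\in I$.

\emph{Step 2: The function nearly determines $\xi_1$.} Suppose that $V:B\to\R$ satisfies a condition that is sufficient for $\beta_{\bar k}$. Fix $(r,w)$ as in~\eqref{eq:range} and let $v:=V\circ X_{r,w}$.

If $v(\xi_1,\tau)=v(\xi_1',\tau')$, the two points are matched. Splice the first solution, started where its $\tau$-coordinate is $0$, to the second, stopped where its $\tau$-coordinate is $L$. Since $\beta_{\bar k}(a,t)\leq M^{1/p}a^\eta$, Lem.~\ref{lem:splice} gives $e^{-\gamma}b(\xi_1')\leq M^{1/p}(e^\gamma a(\xi_1))^\eta$. Taking logarithms,
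\begin{equation*}
\eta(\xi_1'-\xi_1)\leq2\gamma+\frac{2kL}{p}(e\alpha)^p<\eta d.
\end{equation*}
Hence $v(\xi_1',\tau')-v(\xi_1,\tau)$ does not vanish on the convex set where $\xi_1'-\xi_1\geq d$, and so it has constant sign there.

For $|\xi_1|\leq1-d$, it follows that $v(\xi_1,\tau_2)$ lies between $v(\xi_1-d,\tau_1)$ and $v(\xi_1+d,\tau_1)$. By the intermediate value theorem, $X_{r,w}(\xi_1,\tau_2)$ is matched with $X_{r,w}(\xi_1',\tau_1)$ for some $\xi_1'$ with $|\xi_1'-\xi_1|\leq d$.

\emph{Step 3: Repeated splicing.} Start at $X_{r_*,0}(0,\tau_1)$, follow the solution until $\tau=\tau_2$, jump back to $\tau_1$ by Step 2, and repeat. Each passage from $\tau_1$ to $\tau_2$ changes $\log r$ by at most $2\mu L=\gamma/(4K)$. It changes $F$ by at most $2\nu=\mu/(2K)$, because $\xi_2$ is constant along solutions. Each jump preserves $r$ and $F$, and changes $\xi_1$ by at most $d$. We can therefore make $K$ passages, with $K-1$ jumps, while keeping~\eqref{eq:range} and $|\xi_1|\leq1-d$.

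The resulting spliced solution starts at norm $r_*$. At time $t=KL/5\geq L/(10d)$, its norm is still at least $r_*/2$. By Lem.~\ref{lem:splice}, $(r_*/2)^p\leq Mr_*^{p\eta}/(\bar ktr_*^p)$, and hence
\begin{equation*}
\frac{L}{10d}\leq\frac{2^pM}{\bar k}\,r_*^{-p(2-\eta)}.
\end{equation*}
The left side is a constant multiple of $\alpha^{-p}$, and the right side is a constant multiple of $\alpha^{-p\eta(2-\eta)}$. The constants depend only on $\bar k$ and the parameters of $\beta_k$. Since $\eta(2-\eta)<1$, the inequality fails for small $\alpha$.
\end{proof}

Thms.~\ref{thm:upper}, \ref{thm:lower}, and~\ref{thm:single} together prove~\eqref{eq:main}. Thm.~\ref{thm:single} holds the gain fixed, as does the definition of rate performance in~\cite{jagt}. It does not conflict with the classical converse theorems, in which the parameters may change.

\section{Examples}\label{sec:examples}

We close with three consequences that illustrate the size and scope of the loss.

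\subsection{The Effect of a Second Function}

For $N=2$, the only node in Thm.~\ref{thm:upper} is $y_1=1$. By concavity of $E$, the ratio $E_1/E$ is increasing on $(1,Y]$, with maximum $(1-\eta)(Y-1)<e$. The proof of that theorem therefore gives $k_2>k/e$ for every $\eta\in(0,1)$. For $\eta=1/2$ we have $Y=4$, and so $k_2\geq2k/3$. In this case one function guarantees no positive rate, two guarantee any rate below $2k/3$, and no fixed number guarantees all rates below $k$.

\subsection{Bounds That Are Linear in the Initial Norm}

Consider a decay bound of the form $\beta(a,t)=a\,q(t)$. Its settling time is a function of $\log b-\log a$, so $\partial_a\partial_bT\equiv0$ exactly when that function is affine. Hence $\beta$ is of flow type only if $q(t)=Me^{-kt}$. For $M>1$, Thm.~\ref{thm:lower} thus applies both to $Ma/(1+t)$ and to $Ma(1+t/2)e^{-t}$. The former is mentioned in~\cite{jagt2} (with $M=1$) as lying outside the framework of that paper. The latter has the form produced by a Jordan block.

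\subsection{The Number of Functions in a Fixed Dimension}

The dimension in Thm.~\ref{thm:lower} must grow with $N$, because $n$ functions always suffice on $\R^n$. Indeed, suppose that $f$ obeys $\beta$. Take $V(x)=x$, and let $\cS$ consist of the germs that $(f,V)$ generates on $G_f$. Suppose that $\tilde V$ satisfies $\cS$ for another vector field $g$. Then $\tilde V(\phi_g(x,t))$ is a continuous curve that solves the ODE of $f$ locally to the right of each time, and so it is a solution of that ODE. It has the same norm as $\phi_g(x,t)$, so $\cS$ is sufficient for $\beta$. Combining this with Cor.~\ref{cor:flow} and Thm.~\ref{thm:lower} gives a dichotomy.

\begin{cor}
Let $\beta$ be a decay bound and $n\geq4$. Let $N(n)$ be the least $N\geq1$ such that $N$ functions certify $\beta(a,\theta t)$ for every $\theta\in(0,1)$ and every $f$ on $\R^n$ that obeys $\beta$. If $\beta$ is of flow type, then $N(n)=1$. Otherwise, $n-2\leq N(n)\leq n$.
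\end{cor}

Outside the flow type, an exact certificate can therefore save at most two functions over the trivial one that records the entire state.

\section{Conclusion}

We have determined, up to constant factors, the worst-case loss of norm-based Lyapunov conditions for rational stability on a ball with $\eta<1$. At fixed gain, one function may certify no positive rate, and $N\geq2$ functions lose a fraction of order $N^{-2}$. Among the decay bounds of Defn.~\ref{def:bound}, those generated by a scalar flow are the only ones for which a fixed number of functions is exact in all dimensions. The results do not address conditions that use the direction of the state or functions that depend on time. The best constant in~\eqref{eq:main} and the exact value of $N(n)$ remain open.

\begin{appendices}

\section{Proof of Lemma~\ref{lem:realize}}

The idea is to make the norm decay so quickly outside a slightly larger tube that only the time spent near the profile matters.

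\begin{proof}
Extend $\rho$ to $\R^{m+1}$ by nearest-point projection onto $\Xi\times I$. Let $U$ be the set of points with $x_1>0$ such that $(\xi,\tau)$ is within $\gamma$ of $\Xi\times I$ in the maximum norm and $|\log r-\log\rho(\xi,\tau)|\leq2\gamma$. Then $U$ is compact and contains $U_\gamma$ in its interior.

For small $\gamma$, the set $U$ lies in the interior of $B$, and $\tau$ ranges on $U$ over an interval of length $L<\bar t$. The inequality~\eqref{eq:profile} is strict on a compact set. For small $\gamma$, any $x,x'\in U$ with the same $\xi$ and with $\tau(x)\leq\tau(x')$ therefore satisfy
\begin{equation}\label{eq:inU}
\norm{x'}\leq\beta\bigl(\norm{x},\tau(x')-\tau(x)\bigr).
\end{equation}

Let $a_*:=\min_U\norm{x}$. Choose $\lambda\geq\lambda_0$ so large that, for all $(a,t)\in[a_*,\delta]\times[0,\bar t\,]$ and $s\geq0$,
\begin{gather}
\lambda^{-1}\log(\delta/a_*)\leq\bar t-L,\label{eq:l1}\\
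\lambda a\,\partial_a\beta(a,t)+\partial_t\beta(a,t)\geq0,\label{eq:l2}\\
\beta(a,t+s)\geq e^{-\lambda s}\beta(a,t).\label{eq:l3}
\end{gather}
Condition~\eqref{eq:l2} can be met by Defn.~\ref{def:bound}(b) and compactness. For $s\leq1$, condition~\eqref{eq:l3} can be met because $\partial_t\log\beta$ is bounded on compact sets. For $s\geq1$, use
\begin{equation*}
\beta(a,t+s)/\beta(a,t)\geq a_*e^{-\lambda_0(\bar t+s)}/\beta(\delta,0).
\end{equation*}

Let $\chi$ be a smooth function supported in $U$ and equal to $1$ near $U_\gamma$. Define the smooth function
\begin{equation*}
H_0:=\chi\cdot\bigl(F_0-x_1x_2/r^2\bigr)-(1-\chi)(\lambda+1)
\end{equation*}
on $\R^n$. Polynomials are dense in $C^1$ of a closed ball. We can thus choose a polynomial $H$ such that Property 3) holds and $|H-H_0|\leq1/2$ on $B$. Since $|x_1x_2|\leq r^2/2$, we have $F\leq-\lambda$ on $B\setminus U$. In particular, $B$ is forward invariant. Since $\dot\tau=1$ on the invariant half-space, every solution in $B$ is eventually outside $U$. This proves Property 2).

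It remains to show that $f$ obeys $\beta$. Let $r(\cdot)$ be the norm of a solution from $B$, and fix $t\geq0$. If the solution avoids $U$ on $[0,t]$, then $r(t)\leq e^{-\lambda t}r(0)\leq\beta(r(0),t)$.

Otherwise, let $s_1\leq s_2$ be the first and last times in $[0,t]$ at which it lies in $U$. Since $\dot\xi=0$ and $\dot\tau=1$, we have $s_2-s_1\leq L$, and~\eqref{eq:inU} gives $r(s_2)\leq\beta(r(s_1),s_2-s_1)$. Also, $r(0)\geq e^{\lambda s_1}r(s_1)\geq e^{\lambda s_1}a_*$, so~\eqref{eq:l1} gives $s_2\leq\bar t$. By~\eqref{eq:l2}, the function
\begin{equation*}
s\mapsto\beta\bigl(e^{\lambda s}r(s_1),\,s_2-s_1+s\bigr)
\end{equation*}
is nondecreasing on $[0,s_1]$. Together with Defn.~\ref{def:bound}(b), this yields
\begin{equation*}
r(s_2)\leq\beta\bigl(e^{\lambda s_1}r(s_1),s_2\bigr)\leq\beta(r(0),s_2).
\end{equation*}
Finally, $r(t)\leq e^{-\lambda(t-s_2)}r(s_2)$, and~\eqref{eq:l3} gives $r(t)\leq\beta(r(0),t)$.
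\end{proof}

\end{appendices}
\end{document}
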